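# The Dynamic Robbins-Monro Procedure with a Bounded Regression Function

Claude

*Autonomous unpublished manuscript*

The moving zero point of a bounded regression function is tracked by linear procedures with nonrandom coefficients. The evolution law allows growth like $e^{H(t)}$, with $H$ of order $\log t$ or $t^\gamma$. For $\gamma<1/2$, and with two bounds on the regression function known, a linear procedure with cumulative squared error $O(H^2(T))$ is constructed. For scalar trends $be^{H(t)}$ growing faster than $\sqrt t$, no linear procedure that tolerates small time-dependent changes of the regression function attains $o(H^2(T))$. For $\gamma>1/2$ none is consistent, even if the regression function (smooth, with exponential tails) is known. For first-order evolution laws, gains depending on the observations attain $O(H(T))$ for all $\gamma<1$.

**1.** Dupač [8] tracks a zero point obeying $d\theta/dt=Q(t)\theta+q(t)$, with $Q$ known, by the procedure

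$$dX(t)=Q(t)X(t)\,dt+a(t)\,dY(t), \tag{1}$$

where $dY$ is the noisy response at $X(t)$. His assumptions force the regression function to grow at least linearly. The regression function of Robbins and Monro [12] was bounded, as is every quantal response curve, and then (1) can fail already for a linear trend. Indeed, for $\theta(t)=bt$, $Q=1/t$, $a(t)=at^{-\alpha}$, we have $X(t)/t=X(1)+a\int_1^t u^{-1-\alpha}dY(u)$. If the regression function and the noise intensity are bounded, the limit has a second moment bounded uniformly in $b$. It therefore equals $b$ only with probability $O(b^{-2})$.

We ask which trends can be tracked through a bounded regression function by procedures that are, like (1), linear with nonrandom coefficients, and at what cost. As in Lai and Robbins [10], the cost is the cumulative squared error. Its optimal order turns out to be $H^2(T)$, in the sense of Theorems 1 and 2. For polynomial trends this is $\log^2T$, and the limit of trackable growth lies at $\exp\sqrt t$.

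The dynamic procedure originates in [7] and was generalized by Uosaki [14] and Ruppert [13]. Chen and Uosaki [4] relax the growth conditions by random truncations, which make the procedure nonlinear. The more recent tracking bounds of [1] and [6] assume a compact parameter set and strong convexity, respectively. In control theory, Fuller [9] showed that saturated time-invariant linear feedback cannot globally stabilize three integrators, whereas the nonlinear "zooming" feedback of Brockett and Liberzon [3] overcomes a saturating sensor. We know of no earlier lower bound for this problem that covers all time-varying linear procedures, nor of a linear procedure attaining it.

**2.** Fix $c>0$ and $0\le\gamma<1$, and put

$$h(t)=ct^{\gamma-1},\qquad H(t)=1+\int_1^th(u)\,du,\qquad t\ge1 .$$

The assumptions are as follows.

(i) $R^0(t,x)\in\mathbb R^l$ and the matrix $\sigma^0(t,x)$ are continuous on $[1,\infty)\times\mathbb R^l$ and Lipschitz in $x$ on bounded sets; $\sigma^0$ is bounded.

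(ii) With known constants $\lambda,\Lambda>0$,
$$(R^0(t,x),x)\le-\lambda|x|\min(|x|,1),\qquad |R^0(t,x)|\le\Lambda\min(|x|,1).$$

(iii) $d\theta/dt=\sum_{i=0}^pQ_i(t)\theta(\tau_i(t))+q(t)$, with $Q_i,\tau_i,q$ continuous and
$$\sum|Q_i(t)|\le h(t),\qquad 1\le\tau_i(t)\le t,\qquad H(t)-H(\tau_i(t))\le D.$$
The functions $Q_i,\tau_i$ are known and $q$ is not. The law considered in [8] has $p=0$, $\tau_0(t)=t$.

(iv) With $Z=X-\theta$ and a standard vector Wiener process $\xi$, one observes
$$dY=R^0(t,Z(t))\,dt+\sigma^0(t,Z(t))\,d\xi(t).$$

A procedure is *consistent* if $Z(t)\to0$ a.s. It is *linear* if

$$X(t)=x(t)+\int_1^tA(t,u)\,dY(u), \tag{2}$$

where $x$ and $A$ are nonrandom, measurable and locally bounded, and a progressively measurable version of the integral is taken. Neither the memory nor the size of the gains is restricted.

Put $\kappa=4/\lambda$, $\Lambda_1=\kappa\Lambda\ge4$, $\delta=1/(48\Lambda_1^2)$, $M=48e^{D+1}/\delta$ and $\omega=MhH$. Consider the linear procedure

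$$\begin{aligned}dX&=\sum Q_i(t)X(\tau_i(t))\,dt+\kappa\omega\,dY+2\iota\,\omega U\,dt,\\ dU&=\kappa\omega\,dY+(2\iota-1)\,\omega U\,dt,\end{aligned} \tag{3}$$

with $X(1)$ any constant and $U(1)=0$.

The switch $\iota(t)\in\{0,1\}$ is nonrandom and is defined on the clock $s=MH^2/2$, for which $ds=\omega\,dt$. In the $n$-th *epoch*, $4^n\le H<4^{n+1}$, put $\Gamma=\exp(3\cdot4^n-H)$. The epoch begins with consecutive *blocks*. A block is started only if $\delta\Gamma\ge15\Lambda_1$, and its parameter is $L=\log(\delta\Gamma)$, evaluated at its start. It consists of $2L$ clock units with $\iota=0$, followed by $L$ clock units with $\iota=1$. After the last block, $\iota=0$ for the rest of the epoch.

While $\iota=1$, the equation for $U$ is deliberately unstable. Far from the zero point it amplifies the bounded response by the factor $e^L$; near the zero point the feedback stabilizes it.

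**Theorem 1.** *Assume* (i)–(iv), *$\gamma<1/2$ and $|q|=O((hH)^{3/2})$. Then the procedure* (3) *satisfies, a.s.,*

$$|Z(t)|=O\big((h(t)H(t)\log H(t))^{1/2}\big),\qquad\int_1^T|Z(t)|^2dt=O(H^2(T)).$$

For the converse, assume (iv) and the following.

(v) The problem is scalar, $\sigma^0\equiv1$, and $\theta(t)=be^{H(t)}$ with only $b$ unknown. If $\gamma=0$, then $c>1/2$.

(vi) $R_0(x)$ is a $C^2$ function with bounded first and second derivatives, $R_0(0)=0$, and $|R_0(x)-R_0(\pm\infty)|\le Ke^{-|x|/K}$ for $\pm x\ge0$ and some $K>0$. For $\eta>0$, $\mathcal R_\eta$ is the family of functions
$$R_w(t,x)=R_0(x)+w(t)\tanh^2x,\qquad w\text{ continuous},\quad|w|\le\eta.$$

**Theorem 2.** *Under* (v), (vi), *let a linear procedure be consistent for all $R^0\in\mathcal R_\eta$ and all $b$ in some interval. Then there is an $\varepsilon>0$ such that, in each of these problems,*

$$\limsup_{T\to\infty}H^{-2}(T)\int_1^TZ^2(t)\,dt\ge\varepsilon\quad\text{a.s.}$$

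*If $\gamma\ge1/2$, no such procedure exists.*

**Theorem 3.** *Under* (v), (vi) *with $\gamma>0$, let a linear procedure be consistent for the single function $R^0=R_0$ and all $b$ in some interval. Then the inequality of Theorem 2 holds with $H^2(T)$ replaced by $H^2(T)/\log T$. If $\gamma>1/2$, no such procedure exists.*

**Theorem 4.** *Assume* (i)–(iv) *with $p=0$, $\tau_0(t)=t$, any $\gamma<1$, and $|q|=O(h^{3/2})$. There is a gain $a(t)$, depending on past observations, for which* (1) *is consistent and $\int_1^T|Z|^2dt=O(H(T))$ a.s.*

**Remark.** Centred logistic and normal response curves satisfy (vi). For $R_0=-\tanh$ and $\eta\le1/4$, all members of $\mathcal R_\eta$ decrease in $x$ and satisfy (ii) with $\lambda=1/2$, $\Lambda=5/4$. Thus Theorems 1 and 2 match, and Theorem 4 shows that both the square and the threshold $1/2$ are due to linearity.

Polynomials of degree at most $p$ satisfy $t\,d\theta/dt=\sum_{i=0}^p\beta_i\theta(2^{-i}t)$, where the $\beta_i$ solve the Vandermonde system $\sum_i\beta_i2^{-in}=n$, $0\le n\le p$. Hence (iii) holds with $\gamma=0$ and $q=0$ for large $t$. Every such trend is therefore tracked with error $O((t^{-1}\log t\log\log t)^{1/2})$ and cost $O(\log^2T)$. By Theorem 2 with $c=1$, this cost cannot be reduced to $o(\log^2T)$ even for $\theta=bt$. For comparison, [8] obtains the rate $t^{-1/3}$ for a general linear trend, under linear growth of $R^0$. We leave open whether $\log^2T$ remains necessary for polynomial trends when the regression function does not depend on time.

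**3.** The letter $K$ denotes positive constants. In the proofs of Theorems 1 and 4, these constants and the meaning of "large" may depend on the sample path. Write $\tilde R=\kappa R^0$, so that

$$(\tilde R(t,x),x)\le-4|x|\min(|x|,1),\qquad|\tilde R(t,x)|\le\Lambda_1\min(|x|,1). \tag{4}$$

**Lemma 1.** *Let $\omega>0$ be $C^1$, with $|d\omega/dt|\le\omega^2/2$ for large $t$, and let $ds=\omega\,dt$, $s\to\infty$. Let $dN=-\omega N\,dt+\kappa\omega\sigma^0(t,Z)\,d\xi$, $N(1)=0$. Then, a.s., $|N|^2=O(\omega\log s)$ and $\int_1^T|N|^2dt=O(s(T))$.*

*Proof.* The process $n=N/\sqrt\omega$ satisfies $dn=-\psi n\,ds+dm$. Here $3/4\le\psi\le5/4$ for large $s$, and $m$ is a martingale whose quadratic variation has a bounded $s$-derivative. The exponential inequality and the Borel-Cantelli lemma give $\sup_{j\le s\le j+1}|m(s)-m(j)|=O(\sqrt{\log j})$. Variation of constants then gives $|n|=O(\sqrt{\log s})$. By Itô's formula, $\frac32\int|n|^2ds\le Ks+2\int(n,dm)$. The last term is $o(\int|n|^2ds)+O(1)$ by the strong law for martingales. Finally, $\int|N|^2dt=\int|n|^2ds$. ∎

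**Lemma 2.** *Let $\Gamma\ge1/\delta$, $|z|\le\Gamma$, $|v|\le12\Lambda_1\delta\Gamma$, and write $z^\circ=z/|z|$.*

(a) *If $|z|>\Gamma/2$, then $(\tilde R(t,z+v),z^\circ)\le-3$.*

(b) *If $|z|\le\Gamma/2$, or if $(v,z^\circ)\le-2\delta\Gamma$, then $|z+v|^2\le(1-\delta)\Gamma^2$.*

*Proof.* We have $|v|\le\Gamma/16$. In (a), $|z+v|\ge1$, and the directions of $z$ and $z+v$ differ by at most $2|v|/|z|\le1/\Lambda_1$; now use (4). In (b), the case $|z|\le\Gamma/2$ is clear. Otherwise, $|z+v|^2\le|z|^2-4\delta\Gamma|z|+3\delta\Gamma^2\le(1-\delta)\Gamma^2$. ∎

**Proof of Theorem 1.** We use the clock $s$, denote $d/ds$ by a prime, and put $H_n=4^n$. Lemma 1 applies; moreover $\omega'/\omega\to0$, and $N\to0$ because $\gamma<1/2$.

Call the times at which $H$ lies between $H(s)-D$ and $H(s)$ the *window* of $s$. Let $Z^*(s)$ be the supremum of $|Z|$ over this window. With $Z_1=Z-N$, $U_1=U-N$ and $\tilde R=\tilde R(t,Z)$, the equations (3) become

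$$Z_1'=g+\tilde R+2\iota U_1+(2\iota+1)N,\qquad U_1'=(2\iota-1)U_1+\tilde R+2\iota N, \tag{5}$$

where

$$|g|\le Z^*/(MH)+|q|/\omega,\qquad |q|/\omega=O(\sqrt\omega),\qquad H'=1/(MH). \tag{6}$$

We consider epochs so late that $|N|\le1/4$ and $|q|/\omega\le1/12$. Since $L\le2H_n$, the function $H$ increases by at most $6/M$ in a block. Consequently, it increases by at least $H_n-1$ in the final part of the epoch, after the last block.

*a) Crude bounds.* Suppose a block starts with $|U_1|=u_0$. By (5), at $v$ clock units after $\iota$ has switched to 1,

$$|U_1|\le(e^{-2L}u_0+4\Lambda_1)e^v. \tag{7}$$

The $n$-th epoch has at most $KH_n^2$ blocks, so together they increase $|U_1|$ by at most $KH_n^2e^{2H_n}$. Its final part lasts at least $H_n^2$ clock units, and there $U_1'=-U_1+\tilde R$. Hence $|U_1|\le3\Lambda_1$ at the start of every late epoch.

Successive values of $L$ differ by less than 1, and $e^L\ge15\Lambda_1$. Induction in (7) therefore gives, in every late block,

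$$e^{-2L}u_0\le1,\qquad|U_1|\le5\Lambda_1e^v\ \text{ while }\iota=1. \tag{8}$$

By (5), (6), (8) and Gronwall's inequality in the variable $H$, the supremum of $|Z|$ up to the start of a late epoch $n$ is at most

$$KH_n^2e^{2H_{n-1}}e^{H_n}\le e^{2H_n}.$$

The right-hand side is the initial value of $\Gamma$ in that epoch.

*b) Capture.* We show by induction over the blocks of a late epoch that $|Z|\le\Gamma$ at the start of each block and $|Z|\le2\Gamma$ throughout it. Here $\Gamma$ is evaluated at the start of the block, so $e^L=\delta\Gamma\ge60$. Let $z$ be the value of $Z$ at that time.

As long as $|Z|\le2\Gamma$ in the present block, the induction hypothesis and a) give $Z^*\le2e^{D+1}\Gamma$. Then, by (6),

$$\int|g|\,ds\le12e^{D+1}\Gamma/M+L/4\le e^L/2.$$

By (5) and (8),

$$|Z-z|\le\tfrac12+\tfrac12e^L+6\Lambda_1L+10\Lambda_1e^L\le12\Lambda_1\delta\Gamma .$$

By continuity, these bounds hold throughout the block.

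Suppose $|z|>\Gamma/2$. Lemma 2(a) gives $(\tilde R+2\iota N,z^\circ)\le-2$. By (8), $(U_1,z^\circ)\le1-2(1-e^{-2L})\le0$ when $\iota$ switches to 1. Thus $(U_1,z^\circ)\le-2(e^v-1)$ at $v$ clock units later. At the end of the block, (5) yields

$$(Z-z,z^\circ)\le\tfrac12+\tfrac12e^L-4(e^L-1-L)\le-2e^L=-2\delta\Gamma .$$

Whatever the size of $z$, Lemma 2(b) now gives $|Z|^2\le(1-\delta)\Gamma^2\le e^{-12/M}\Gamma^2$ at the end of the block. This completes the induction.

At the end of the last block, $Z^*$ and $U_1$ are bounded independently of $n$. Afterwards, as long as $Z$ stays bounded,

$$Z_1'=\tilde R+o(1),\qquad U_1'=-U_1+\tilde R\qquad(n\to\infty).$$

By (4), $Z$ does stay bounded. Moreover, $Z$ and $U_1$ enter any prescribed neighbourhood of zero within a bounded clock time and stay there until the epoch ends. So the values of $Z^*$ and $U_1$ at the ends of the epochs tend to zero.

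*c) After capture.* Put $Z_2=Z_1-U_1$, so that $Z_2'=g+Z_1-Z_2+N$, and let $V=|Z_1|^2+2|Z_2|^2$. While $|Z|\le1$, (4) and (5) give

$$\tfrac12V'\le(2\iota-4)|Z_1|^2+2(1-\iota)(Z_1,Z_2)-2|Z_2|^2+K\sqrt V(|g|+|N|)+K|N|^2 .$$

For both values of $\iota$, the first three terms add up to at most $-V/2$. Hence

$$V'\le-V/2+K(|g|^2+|N|^2). \tag{9}$$

As long as $Z^*\le1$, the last term is $o(1)$. Starting from the end of a sufficiently late epoch, we conclude that $|Z|$ never reaches 1 again. Thus (9) holds for all large $s$.

Let $\varphi=\omega\log s$. Then $\varphi'/\varphi\to0$, and $\varphi$ changes by a bounded factor over a window. By (6), (9) and Lemma 1,

$$V'\le-V/2+K\varphi+KH^{-2}\sup_{\rm window}V .$$

At the first time $V/\varphi$ reached a very high level, its left derivative would be negative, which is impossible. So $V=O(\varphi)$, which proves the first assertion.

Now (6) gives $|g|^2=O(\omega)$, and (9) becomes

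$$(V/\omega)'\le-V/(4\omega)+K(1+|N|^2/\omega).$$

Integrating in $s$ and using Lemma 1, we get $\int V\,dt=O(s)=O(H^2)$. ∎

**Proof of Theorems 2 and 3.** The notation of this proof is independent of the preceding one. Put $A(t,u)=0$ for $u>t$, and let $A_T$ be the integral operator with this kernel on $L^2[1,T]$. Denote its singular values by $a_1\ge a_2\ge\dots$, and put

$$\Delta(T)=\log\det(I+A_TA_T^*)=\sum_n\log(1+a_n^2).$$

Lemma 3 will show that the cost is at least a multiple of $\Delta$, and Lemma 4 that consistency requires a large $\Delta$.

**Lemma 3.** *If $\sigma^0\equiv1$ and $R^0$ is bounded with $|R^0(t,x)|\le C|x|$, then*

$$\mathsf P\Big(\int_1^TZ^2dt\le v\Big)\le\exp\{(2C^2+1)v/4-\Delta(T)/4\}.$$

*Proof.* Call the event $\Omega$, and let $\mathsf W$ be the law under which $Y$ is a Wiener process. Write Girsanov's density as

$$\exp\Big(\int R^0dY-\int(R^0)^2dt\Big)\exp\Big(\tfrac12\int(R^0)^2dt\Big).$$

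The Schwarz inequality gives $\mathsf P(\Omega)\le e^{C^2v/2}\mathsf W(\Omega)^{1/2}$. Under $\mathsf W$, the process $Z$ is Gaussian with covariance operator $A_TA_T^*$. Therefore

$$\mathsf W(\Omega)\le e^{v/2}\,\mathsf E_{\mathsf W}e^{-\|Z\|^2/2}\le e^{v/2-\Delta(T)/2}.\qquad∎$$

**Lemma 4.** *Assume* (v), (vi), *and fix an interval. There is an $\varepsilon>0$ with the following properties.*

(A) *If $\Delta(T)\le\varepsilon H^2(T)$ for all large $T$, then for some $b$ in the interval and some $R_w\in\mathcal R_\eta$,*

$$\mathsf P\Big(\int_1^\infty\mathbf 1\{|Z(t)|\le1\}\,\frac{dt}t<\infty\Big)>0. \tag{10}$$

(B) *If $\gamma>0$ and $\Delta(T)\le\varepsilon H^2(T)/\log T$ for all large $T$, the same holds with $w=0$.*

*Proof.* By (v), there is a $\nu\in(0,2)$ with $\log T\le\nu H(T)$ for large $T$. Put $\beta=(1-\nu/2)/15$, and choose an integer $m$ with $(1+\beta)^{-m}\le\beta$. Define

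$$H_j=(1+\beta)^j=H(T_j),\qquad I_j=(T_{j-1},T_j],\qquad J_j=(T_{j-m},T_j].$$

The number $\varepsilon$ will be fixed in step f). After that, $j_0$ is chosen large. All indices $j$ below exceed $j_0$.

*a) The amplified directions.* Let $V_i$ be spanned by the right singular vectors of $A_{T_i}$ whose singular values exceed $e^{\beta H_i}$. Then $\dim V_i\le\Delta(T_i)/(2\beta H_i)$. For $t\in I_i$, let $d(t)$ be the $L^2$ distance of $A(t,\cdot)$ from $V_i$. For large $i$,

$$\int_{I_i}d^2(t)\,dt\le\sum_{a_n\le e^{\beta H_i}}a_n^2\le2e^{2\beta H_i}\Delta(T_i)\le e^{3\beta H_i}. \tag{11}$$

Let $\mathcal E$ consist of $[1,T_{j_0}]$ and of all $t\in I_i$, $i>j_0$, with $d(t)>e^{2\beta H_i}$. By (11), $\mathcal E$ has finite measure.

Put $N_j=\lceil m\varepsilon H_j/\beta\rceil$ in case (A), and $N_j=\lceil m\varepsilon H_j/(\beta\log T_j)\rceil$ in case (B). Choose a subspace $\mathcal V_j\subset L^2(J_j)$ of dimension $N_j$ containing the restrictions to $J_j$ of all $V_i$ with $j-m<i\le j$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. If $y\in L^2(J_j)$ is extended by zero and $\Pi_jy=0$, then

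$$|Ay(s)|\le d(s)\,\|y\mathbf 1_{[1,T_i]}\|,\qquad s\in I_i\subset J_j. \tag{12}$$

For an orthonormal basis $(\phi_n)$ of $\mathcal V_j$, put

$$f_j=\Big(\sum\phi_n^2\Big)^{1/2},\qquad g_j=\sum\phi_n\int\phi_n\,d\xi.$$

Then $\int f_j^2=N_j$ and $\|\Pi_jy\|\le\int f_j|y|$. Also, $g_j$ is standard Gaussian in $\mathcal V_j$, so that $\mathsf P(\|g_j\|>2\sqrt{N_j})\le e^{-N_j/2}$.

*b) A random problem.* In case (A), consider the continuous functions that vanish outside $J_j$ and are bounded by $\eta/m$. Choose among them a maximal family $w_{j,1},\dots,w_{j,n_j}$ whose projections on $\mathcal V_j$ are at mutual distances at least $5\sqrt{N_j}$. In case (B), put $n_j=1$ and $w_{j,1}=0$.

Let $k_j$ be uniform on $\{1,\dots,n_j\}$ and $\zeta_j$ uniform on $[0,1]$, all independent of each other and of $\xi$. Let $b_0$ be an interior point of the given interval, and $\epsilon_j=e^{-3\beta H_j}$. Put

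$$w=\sum_jw_{j,k_j},\qquad b=b_0+\sum_j\epsilon_j\zeta_j,\qquad\hat\theta(t)=e^{H(t)}\Big(b_0+\sum_j\epsilon_j\zeta_j\mathbf 1\{t>T_{j-m}\}\Big).$$

Then $R_w\in\mathcal R_\eta$, and $b$ lies in the interval. With $\theta=be^H$,

$$\|\theta-\hat\theta\|_{L^2[1,\infty)}\le\sum_j\epsilon_je^{2H_{j-m}}\le\sum_je^{-\beta H_j}<\infty .$$

By a smooth cutoff, define $F(t,z)$ equal to $R_w(t,z)-w(t)$ for $|z|\le\log^2t$, and equal to $R_0(\pm\infty)$ for $\pm z\ge1+\log^2t$. This can be done so that $|R_w-w-F|\le Ke^{-(\log^2t)/K}$, and so that $|w|+|F|$, $|F_z|$, $|F_{zz}|$ are bounded by a constant $K_0\ge\eta$ depending only on $R_0$ and $\eta$.

Consider the *auxiliary model*, in which $X$ is still given by (2), but

$$dY=\big(w(t)+\mathbf 1\{t\notin\mathcal E\}F(t,\hat Z(t))\big)dt+d\xi,\qquad\hat Z=X-\hat\theta .$$

For given $(k_j,\zeta_j)_j$, this drift differs from $R_w(t,X-\theta)$ by at most a nonrandom function in $L^2[1,\infty)$. By Girsanov's theorem, the two laws of $Y$ on the whole half-line are equivalent. By Fubini's theorem, it therefore suffices to prove (10) in the auxiliary model, with the probability taken also over $(k_j,\zeta_j)_j$.

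*c) Reduction to one estimate.* For $t\in I_i$, $i>j_0$, define

$$\varrho(t)=2+\log^2t+(4+2K_0)\sqrt{T_i}\,d(t),$$

$$\mu(dt)=e^{\beta H_i}\Big(\frac1t+d^2(t)+\sum_{j=i}^{i+m-1}f_j(t)\Big)dt .$$

On $I_i\setminus\mathcal E$ we have $\varrho\le e^{(\nu/2+3\beta)H_i}$. We use this bound and (11) for the first two terms of $\mu$, and the Schwarz inequality and (11) for the terms $f_j$. This gives

$$\int_{I_i\setminus\mathcal E}\varrho\,d\mu\le e^{(\nu/2+8\beta)H_i}. \tag{13}$$

Let $\mathcal M=\{t\notin\mathcal E:|\hat Z(t)|\le\varrho(t)\}$. We shall prove, for almost every $t\in I_j\setminus\mathcal E$, that

$$\mathsf P\big(t\in\mathcal M,\ \mu(\mathcal M\cap[1,t])\le1,\ \|g_j\|\le2\sqrt{N_j}\big)\le e^{(6\beta-1)H_j}\varrho(t). \tag{14}$$

If $\mu(\mathcal M)\ge1$, the times $t\in\mathcal M$ with $\mu(\mathcal M\cap[1,t])\le1$ have $\mu$-measure 1. So (13), (14) and Markov's inequality give

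$$\mathsf P(\mu(\mathcal M)\ge1)\le\sum_{j>j_0}\big(e^{-N_j/2}+e^{-\beta H_j}\big)<1 .$$

When $\mu(\mathcal M)<1$, we have $\int_{\mathcal M}dt/t<\infty$. The set $\{|Z|\le1\}$ is contained in the union of $\mathcal M$ and two sets of finite measure, namely $\mathcal E$ and $\{|\theta-\hat\theta|>1\}$. Thus (10) follows.

It remains to prove (14). Fix $t$, and drop the index $j$ from $J,\mathcal V,\Pi,N,f,g,k,\zeta$. Condition on

- all $k_i,\zeta_i$ with $i\ne j$;
- the path of $\xi$ up to $T_{j-m}$;
- the integrals $\int\phi\,d\xi$ with $\phi\in L^2(J)$ orthogonal to $\mathcal V$.

This determines $Y$ up to $T_{j-m}$. The variables $\zeta,k,g$ remain independent, with unchanged laws.

Let $\chi$ be the indicator of $[1,t]\setminus\mathcal E$. Up to time $t$, the process $\hat Z$ agrees with the unique solution of the following Volterra equation on $J$:

$$\begin{aligned}\hat Z(s)&=z_0(s)-\epsilon_j\zeta e^{H(s)}+Ay(s),\\ y&=g+u,\qquad u(s)=w(s)+\chi(s)F(s,\hat Z(s)).\end{aligned} \tag{15}$$

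Here $z_0$ is fixed by the conditioning. Put $\Psi(\zeta,k,g)=\Pi y$. Since $F_{zz}$ is bounded, the implicit function theorem in $L^\infty(J)$ shows that $u$, and hence $\Psi$, is $C^1$ in $g$.

Let $\Omega$ be the set of triples $(\zeta,k,g)$ for which the event in (14) occurs. For such a triple, the set $\mathcal M_t=\mathcal M\cap J\cap[1,t]$ satisfies

$$\int_{\mathcal M_t}(d^2+f)\,ds\le\alpha:=e^{-\beta H_{j-m}}. \tag{16}$$

*d) Comparison of two triples.* Take two triples in $\Omega$ with the same value of $\Psi$, and mark the second by bars. Then $\Pi(y-\bar y)=0$. Since $N\le T_{j-m}$, we have, for $I_i\subset J$,

$$\|(y-\bar y)\mathbf 1_{[1,T_i]}\|\le4\sqrt N+2K_0\sqrt{T_i}\le(4+2K_0)\sqrt{T_i}.$$

By (12),

$$|A(y-\bar y)(s)|\le\varrho(s)-2-\log^2s,\qquad s\in J\setminus\mathcal E. \tag{17}$$

At $s=t$, both solutions of (15) are at most $\varrho(t)$ in modulus. Hence

$$|\zeta-\bar\zeta|\le3\varrho(t)\,\epsilon_j^{-1}e^{-H(t)}. \tag{18}$$

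Suppose now that $\zeta=\bar\zeta$. At points $s\notin\mathcal M_t$ with $\chi(s)=1$, (17) shows that both solutions have the same sign and exceed $1+\log^2s$ in modulus. The two values of $F$ coincide there. Consequently,

$$y-\bar y=g-\bar g+w_{j,k}-w_{j,\bar k}+v,$$

where $v$ is supported by $\mathcal M_t$ and $|v|\le2K_0$. Projecting on $\mathcal V$ and using (16), we get

$$\|\Pi(w_{j,k}-w_{j,\bar k})\|\le4\sqrt N+2K_0\alpha<5\sqrt N.$$

So $k=\bar k$, and the two functions $F$ are the same. By (12) and (16), $\|v\|\le K_0\sqrt\alpha\,\|y-\bar y\|$. But $y-\bar y=(I-\Pi)v$ and $K_0\sqrt\alpha<1$. Therefore $y=\bar y$, $v=0$ and $g=\bar g$. Thus, for fixed $\zeta$, the map $(k,g)\mapsto\Psi$ is one-to-one on $\Omega$.

*e) The Jacobian.* Fix a triple in $\Omega$. Let $S$ be multiplication by $\chi(s)F_z(s,\hat Z(s))$; this function is supported by $\mathcal M_t$ and bounded by $K_0$. Since $SA$ is a Volterra operator on $L^2(J)$, the matrix function

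$$G(z)=\Pi(I-zSA)^{-1}\big|_{\mathcal V},\qquad z\in\mathbb C,$$

is entire. We have $G(0)=I$ and, by (15), $G(1)=\partial\Psi/\partial g$.

Put $B=SA(I-\Pi)$. By (12) and (16), $\|B\|\le K_0\sqrt\alpha$. Let $|z|\le r:=1/(2K_0\sqrt\alpha)$, so that $\|(I-zB)^{-1}\|\le2$. If $(I-zSA)y=g\in\mathcal V$, then $(I-zB)y=g+zSA\Pi y$. Since $Bg=0$, this gives $y=g+z(I-zB)^{-1}SA\Pi y$. Hence $G(z)$ is invertible, with

$$G(z)^{-1}=I-z\,\Pi(I-zB)^{-1}SA\big|_{\mathcal V}.$$

Weyl's inequality $|\det(I+C)|\le\prod(1+s_n(C))$, where $s_n$ denotes the singular values, now yields

$$-\log|\det G(z)|\le\sum_{n\le N}\log(1+2rK_0a_n)\le N\log(2+4rK_0)+\tfrac12\Delta(T_j)\le K_1H_j^2 .$$

Here the $a_n$ belong to $A_{T_j}$, and $K_1$ depends neither on $j$ nor on $t$, the triple or the conditioning.

The function $K_1H_j^2+\log|\det G(z)|$ is thus harmonic and nonnegative for $|z|\le r$, and it equals $K_1H_j^2$ at the origin. Since $r$ grows exponentially in $H_j$, Harnack's inequality gives

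$$\log|\det G(1)|\ge-\frac{2K_1H_j^2}{r+1}\ge-1 . \tag{19}$$

*f) Counting volumes.* Let $\mathcal B$ be the ball of radius $\sqrt N$ in $\mathcal V$; its volume is at most $(2\pi e)^{N/2}$. Let $\mathcal Z=\{\Pi u:|u|\le1\}$. On $\Omega$, the map $\Psi$ takes its values in $\mathcal L=2\mathcal B+K_0\mathcal Z$.

In case (A), the maximality in b) shows that the $n_j$ balls $\Pi w_{j,k}+5\mathcal B$ cover $(\eta/m)\mathcal Z$. So $\mathcal L$ is covered by $n_j$ translates of $(7K_0m/\eta)\mathcal B$. In case (B), $\mathcal L\subset(2+K_0\sqrt{T_j})\mathcal B$. By the definition of $N$, we can fix $\varepsilon$ so small that in either case, for large $j$,

$$\operatorname{vol}\mathcal L\le n_j(2\pi)^{N/2}e^{\beta H_j}. \tag{20}$$

The density of $g$ is at most $(2\pi)^{-N/2}$. For fixed $\zeta$, change variables from $g$ to $\Psi$ and sum over $k$, using the injectivity from d) and (19). Then integrate over $\zeta$, using (18) for each fixed value of $\Psi$. The conditional probability of $\Omega$ is at most

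$$\frac{e\,(2\pi)^{-N/2}}{n_j}\,\operatorname{vol}\mathcal L\cdot3\varrho(t)\,\epsilon_j^{-1}e^{-H(t)}\le3e\,e^{(5\beta-1)H_j}\varrho(t),$$

by (20) and $H(t)\ge(1-\beta)H_j$. This proves (14), and with it the lemma. ∎

The property (10) contradicts consistency. Under the hypothesis of Theorem 2, we thus have $\Delta(T)>\varepsilon H^2(T)$ along a nonrandom sequence $T\to\infty$. Apply Lemma 3, with a constant $C$ common to all of $\mathcal R_\eta$ and with $v=\varepsilon H^2(T)/(4C^2+2)$. Along the sequence, the probability that the cost is at most $v$ tends to zero. Hence, a.s., the cost exceeds $v$ for infinitely many terms, which is the asserted inequality. Theorem 3 follows in the same way from (B).

Finally, a consistent procedure has cost $o(T)$. This is incompatible with the first bound if $\gamma\ge1/2$, and with the second if $\gamma>1/2$. ∎

**Proof of Theorem 4.** Now put $M=\max(48/\delta,2/c)$, $\omega=Mh$ and $s=MH$, so that Lemma 1 applies and $N\to0$. On the clock interval $[k,k+1)$ use the gain $a=\kappa\omega\Xi_k$, and record $\bar Y_k=\kappa\int\omega\,dY$ over that interval.

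In the *normal mode*, in which we start, $\Xi_k=1$. If a normal interval gives $|\bar Y_k|>2$, a *search* begins:

1. Set $\Gamma=\delta^{-1}e^{2H}\sum_{i\le k}\Xi_i$, with $H$ taken at the current time.
2. While $\delta\Gamma\ge1$, use $\Xi=\delta\Gamma$ for one interval and then multiply $\Gamma$ by $\sqrt{1-\delta}$.
3. Use $\Xi=1$ for $k_*$ further intervals, with $k_*$ specified below, and return to the normal mode.

The error satisfies

$$dZ=g\,ds+\Xi(\tilde R\,ds+N\,ds+dN),\qquad|g|\le|Z|/M+O(\sqrt\omega).$$

By Gronwall's inequality, $|Z(k+1)|\le Ke^H\sum_{i\le k}\Xi_i$. So $|Z|\le\Gamma$ at the start of every late search.

Let $k$ be large, $z=Z(k)$, $|z|\le\Gamma$ and $1\le\Xi_k\le\delta\Gamma$. On $[k,k+1]$ we then have $\int|g|\,ds\le\delta\Gamma/2$ and $|Z-z|\le12\Lambda_1\delta\Gamma$. If $|z|>\Gamma/2$, Lemma 2(a) gives $(\bar Y_k,z^\circ)\le-11/4$. This has two consequences.

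- Taking $\Gamma=|z|$, we see that $|z|\ge1/\delta$ in the normal mode triggers a search.
- During stage 2 of a late search, Lemma 2(b) preserves the inequality $|Z|\le\Gamma$. So this stage ends with $|Z|\le1/\delta$.

Suppose $|Z|\le1/\delta$ at a late time, and $\Xi=1$ from then on. While $|Z|\le2/\delta$, the process $Z_1=Z-N$ satisfies

$$\tfrac12(|Z_1|^2)'\le-3|Z_1|\min(|Z_1|,1)+o(1).$$

Hence $|Z|\le1/\Lambda_1$ for ever after a number $k_*$ of intervals that depends only on $\Lambda_1$. From then on $|\bar Y_k|\le2$, and no search is triggered.

Thus a late search is the last one. If no late search occurs, then $|Z(k)|<1/\delta$ for large $k$, and the preceding paragraph applies as well. In both cases, eventually $\Xi=1$, $|Z|\le1$, and

$$(|Z_1|^2)'\le-2|Z_1|^2+K(\omega+|N|^2).$$

Hence $Z\to0$. Dividing by $\omega$ and integrating, as at the end of the proof of Theorem 1, we obtain $\int|Z|^2dt=O(s)=O(H)$. ∎

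The geometrically decreasing amplitudes in Theorems 1 and 4 follow the zooming idea of [3]; in Theorem 1 they are produced without any decision based on the data. Lemma 3 is a time-varying relative of the signal-to-noise bounds of [2]. The volume count in Lemma 4 is in the spirit of the data-rate theorems [11], and (19) takes the place of the unit Jacobian of causal feedback used in [5].
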